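# Convex minimization with an arbitrary majorant: the complexity up to logarithms, and the exponent 5/3 for not knowing the majorant

Claude

*Autonomous unpublished manuscript*

**1.** The method of [1] uses one property of a smooth convex function on a Hilbert space: at every point its graph is touched from above by a translate of the paraboloid $0.5L\|x\|^2$. This gives an unimprovable rate of convergence, and not knowing $L$ costs only a logarithmic number of extra function values.

This note determines what becomes of both conclusions when the paraboloid is replaced by an arbitrary convex, Lipschitz and coercive function $h$. We count oracle calls only, up to factors logarithmic in the ratio of the Lipschitz constant times the radius to the accuracy.

- When $h$ is known, the deterministic complexity is given by one formula in the widths of the approximate subdifferentials of $h$ (Theorem 1). For general $h$ the formula refers to the worst linear term added to the objective. For even $h$ we also obtain it without a linear term.
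- If this worst-case complexity is $n$, a single method that knows nothing about $h$ needs about $n^{5/3}$ calls at most (Theorem 2).
- In infinite dimension the exponent $5/3$ cannot be lowered, even by a randomized method that knows $h$ up to a rotation (Theorem 3).

Gradient methods under a general majorant are studied in [6, 7]. Optimal rates are known for particular majorants, chiefly powers of Euclidean and $\ell_p$ norms [2–5]. Adaptive methods are known for particular families: Hölder classes [8, 9], quadratics with unknown spectrum [10], piecewise smooth functions [11], and functions of low hidden dimension [12]. I know of no earlier matching bounds for general $h$, known or unknown. Borrowed ideas are credited where they are used.

**2.** Let $E$ be a real Hilbert space and $B=\{x:\|x\|\le R\}$. A *kernel* is a convex $G$-Lipschitz function $h:E\to\mathbb R$ with $h(x)\to\infty$ as $\|x\|\to\infty$. The class $\mathcal F(h)$ consists of the convex functions $f:E\to\mathbb R$ such that for every $x$ there is a $y$ with

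$$f(u)\le f(x)+h(u-y)-h(x-y)\quad\text{for all }u\in E. \tag{1}$$

Such functions are $G$-Lipschitz. For $h=0.5L\|\cdot\|^2$ and $y=x-f'(x)/L$, this is inequality (2) of [1]. The paraboloid is not Lipschitz, but a $G$-Lipschitz $f$ satisfying (1) with some $h$ also satisfies it with the *truncation* $\inf_v\{h(v)+G\|\cdot-v\|\}$.

Given $c\in E$ with $\|c\|\le G$, put $\phi=f-\langle c,\cdot\rangle$ and $\phi^*=\min_B\phi=\phi(x^*)$. The problem is to find $x\in E$ with

$$\phi(x)\le\phi^*+\epsilon. \tag{2}$$

If $B$ contains a global minimizer, this is ordinary unconstrained minimization. In [1] the linear term makes no difference, since the class $C^{1,1}(E)$ absorbs it. We assume $0<\epsilon\le GR$ and put $\ell=\ln(3GR/\epsilon)$. The letter $C$ denotes absolute constants.

The ordinary oracle returns $f(x)$ and some $g\in\partial f(x)$. An *informed* method knows $h$ and is also given a point $y$ from (1). Write

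$$\partial_\delta h(a)=\{g:\ h(a+w)\ge h(a)+\langle g,w\rangle-\delta\ \text{ for all }w\}.$$

From (1),

$$\partial_\delta f(x)\subset\partial_\delta h(x-y),\qquad\delta\ge0. \tag{3}$$

In particular, if $h$ is strictly convex then $g$ determines $y$, and the two oracles coincide.

Let $\mathcal N_c(h)$ be the least number of calls in which a deterministic informed method solves (2) for all $f\in\mathcal F(h)$. Put $\mathcal N(h)=\sup_{\|c\|\le G}\mathcal N_c(h)$.

The width $d_k(K)$ is the infimum of those $\sigma$ for which $K$ lies within distance $\sigma$ of an affine subspace of dimension at most $k$. For any continuous convex $h$, $g_0\in\partial h(a)$ and $\theta\in[0,1]$,

$$\theta\,\partial_e h(a)+(1-\theta)g_0\subset\partial_{\theta e}h(a). \tag{4}$$

Hence

$$d_k(\partial_{t\delta}h(a))\le t\,d_k(\partial_\delta h(a)),\qquad t\ge1. \tag{5}$$

Let $\nu_a(h)$ be the least integer $n\ge1$ for which

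$$d_n\big(\partial_{\epsilon/n}h(a)\big)<\frac{\epsilon\sqrt n}{R}. \tag{6}$$

Inequality (6) then holds for all larger $n$, and $\nu_a(h)\le(GR/\epsilon)^2+1$. Put $\nu(h)=\max_a\nu_a(h)$.

**3.** Both of our methods are built from one procedure. It uses a version of the method of inscribed ellipsoids [13], regularized so that the dimension of $E$ plays no part.

Fix an integer $N\ge1$ and put $\rho^2=10R^2/N$. For a positive definite operator $\Sigma$ with $\Sigma-I$ of finite rank, put $\|g\|_\Sigma=\langle\Sigma g,g\rangle^{1/2}$ and

$$\Psi(z,\Sigma)=\rho^{-2}\|z\|^2+\operatorname{tr}(\Sigma-I)-\ln\det\Sigma\ \ge0.$$

Given *cuts* $(z_s,g_s)$, $s=1,\dots,t$, consider the auxiliary problem

$$\Psi_t=\min\big\{\Psi(z,\Sigma)\ \big|\ z\in B,\ \ \langle g_s,z_s-z\rangle\ge\rho\|g_s\|_\Sigma,\ \ s\le t\big\}. \tag{7}$$

Let $P$ be the projector onto the span of the $g_s$. Replacing $(z,\Sigma)$ by $(Pz,\,P\Sigma P+I-P)$ preserves the constraints. By Fischer's determinant inequality, it does not increase $\Psi$. So (7) reduces to a problem on this span, convex in $(z,\Sigma^{1/2})$, and the minimum is attained whenever the problem is feasible.

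**Lemma 1.** Let $(z,\Sigma)$ solve (7), and add a cut $(z,g)$ with $g\ne0$. Then $\Psi_{t+1}\ge\Psi_t+1/5$.

*Proof.* We adapt the volume argument of [13]. Let $(z',\Sigma')$ satisfy all $t+1$ constraints. Work in a finite-dimensional subspace containing all the data. Write $\Sigma=AA^*$ and $\Sigma'=AD^2A^*$, where $D$ is positive definite with least eigenvalue $\lambda$. Put

$$\bar z=\frac{z+z'}2,\quad v=\frac{z'-z}{2\rho},\quad \Sigma_1=\tfrac14A(I+D)^2A^*,\quad \Sigma_2=ADA^*+v\otimes v.$$

For $s\le t$ let $\xi=A^*g_s$, $\beta=\langle g_s,z_s-z\rangle/\rho$ and $\beta'=\langle g_s,z_s-z'\rangle/\rho$. Then $\beta\ge\|\xi\|$ and $\beta'\ge\|D\xi\|$, so

$$\frac{\beta+\beta'}2\ge\|g_s\|_{\Sigma_1},\qquad \Big(\frac{\beta+\beta'}2\Big)^2=\beta\beta'+\langle g_s,v\rangle^2\ge\|g_s\|_{\Sigma_2}^2.$$

Thus both pairs $(\bar z,\Sigma_i)$ are feasible in (7).

We have $D\preceq\frac14(I+D)^2\preceq\frac12(I+D^2)$ and $\|\bar z\|^2+\rho^2\|v\|^2=\frac12(\|z\|^2+\|z'\|^2)$. Therefore

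$$\Psi_t\le\Psi(\bar z,\Sigma_i)\le\tfrac12\big(\Psi_t+\Psi(z',\Sigma')\big)-\ln q_i,\qquad q_i=\frac{\det\Sigma_i}{\det(ADA^*)}.$$

Here $q_1\ge(1+\lambda)^2/(4\lambda)$. With $\xi=A^*g$, the new constraint gives $|\langle g,v\rangle|\ge\|D\xi\|/2$. By the Cauchy–Schwarz inequality,

$$q_2=1+\langle(ADA^*)^{-1}v,v\rangle\ge1+\frac{\langle g,v\rangle^2}{\langle D\xi,\xi\rangle}\ge1+\frac\lambda4.$$

So $q_1\ge9/8$ if $\lambda\le1/2$, and $q_2\ge9/8$ otherwise. Finally, $2\ln(9/8)>1/5$. ∎

A *stage* has parameters $\Delta\ge\epsilon$, $\tau\in(0,1/2]$ and $N$. It maintains a base point $x$ and a number $F$. To them corresponds a pair $(H,a)$, consisting of a continuous convex function and a point, such that

$$\phi(x+w)\le F+H(a+w)-H(a)\quad\text{for all }w. \tag{8}$$

In particular, $\phi(x)\le F$.

0) Begin with no cuts.

1) Iteration.

a) Solve (7), obtaining $z$, and stop if (7) is infeasible. Call the oracle at $\hat x=(1-\tau)x+\tau z$, obtaining $\phi(\hat x)$ and $g\in\partial\phi(\hat x)$.

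b) If $\phi(\hat x)>F-\tau\Delta/2$, add the cut $(z,g)$. Otherwise make a *descent*: keep the cuts, and replace $x$ and $F$ so that (8) holds and $F\le\phi(\hat x)+\tau\Delta/4$. The replacement rules are given in Sections 4 and 5.

c) Stop after $N$ cuts or $\lceil4/\tau\rceil$ descents.

The choice of $\hat x$ is that of the accelerated level methods [9, 11].

**Lemma 2.** Let $F\le\phi^*+2\Delta$ at the beginning of a stage. Suppose that its cuts are made under at most $J$ different pairs $(H,a)$, each satisfying $d_k(\partial_{\tau\epsilon}H(a))\le\sigma$. If

$$N>50J(k+2)\ell+400R^2\sigma^2/\epsilon^2, \tag{9}$$

then $F\le\phi^*+\Delta$ at the end of the stage.

*Proof.* Suppose not. Each descent lowers $F$ by at least $\tau\Delta/4$. Hence $F>\phi^*+\Delta$ throughout, and there are fewer than $4/\tau$ descents.

For a cut $(z,g)$, put $l(u)=\phi(\hat x)+\langle g,u-\hat x\rangle$ and $e=F-l(x)\ge0$. Then

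$$\tau l(z)=\phi(\hat x)-(1-\tau)l(x)>\tau F-\tau\Delta/2+(1-\tau)e.$$

Since $l(x^*)\le\phi^*$, we obtain

$$b:=\langle g,z-x^*\rangle\ge\frac\Delta2+\frac e{2\tau}.$$

So $g\ne0$, and $\theta=\Delta/(2b)$ satisfies $0<\theta\le1$ and $\theta e\le\tau\Delta$.

From $l\le\phi$ and (8) we get $g\in\partial_eH(a)$. Fix $g_0\in\partial H(a)$ for each pair. By (4),

$$\theta g\in\partial_{\tau\Delta}H(a)-(1-\theta)g_0.$$

Take any $\sigma'>\sigma$. By (5), the vectors $\theta g$ belonging to one pair lie within $\sigma'\Delta/\epsilon$ of a linear subspace of dimension at most $k+2$. Let $V$ be the sum of these subspaces.

Number the cuts made so far, and put

$$u_s=\frac{\rho g_s}{b_s}=\frac{2\rho}{\Delta}\theta_sg_s,\qquad S=\sum_s u_s\otimes u_s.$$

Since $\langle(I+S)^{-1}u_s,u_s\rangle\le1$, the pair $(x^*,(I+S)^{-1})$ is feasible in (7). The stage therefore ends with $N$ cuts, and Lemma 1 gives

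$$N/5\le\Psi\big(x^*,(I+S)^{-1}\big)\le N/10+\ln\det(I+S).$$

As $\|g_s\|\le2G$, we have $\operatorname{tr}S\le160(GR/\epsilon)^2$, and so $\ln(1+\operatorname{tr}S)\le5\ell$. Hadamard's inequality in an orthonormal basis adapted to $V$ yields

$$\ln\det(I+S)\le5\ell\dim V+\sum_s\operatorname{dist}^2(u_s,V)\le5J(k+2)\ell+40R^2\sigma'^2/\epsilon^2.$$

Letting $\sigma'\to\sigma$ contradicts (9). ∎

**4.** Suppose first that $h$ is known. The idea is to place each new base point at the bottom of the majorant just obtained. All cuts are then made under the same pair $(H,a)$.

Put $H=h-\langle c,\cdot\rangle$, so that (1) holds for $\phi$ and $H$. If $\inf H=-\infty$, one call at $0$ provides a point where the majorant is below $\phi(0)-2GR\le\phi^*$. Otherwise use the following method.

0) Put $n=\nu(h)$, $\tau=1/(2n)$ and $N=\lceil600n\ell\rceil$. Choose $a$ with $H(a)\le\inf H+\tau\epsilon/4$. If $h$ is even and $c=0$, use $n=\nu_0(h)$ and $a=0$ instead. When the oracle has returned $y$ at $\hat x$, the descent rule is

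$$x=y+a,\qquad F=\phi(\hat x)+H(a)-H(\hat x-y). \tag{10}$$

Initialize $x$ and $F$ by applying (10) at $\hat x=0$.

1) Perform the stages with $\Delta=2^j\epsilon$ for $j=j_0,\dots,0$, where $j_0\ge0$ is the least integer with $2^{j_0+1}\epsilon\ge3GR$. Return $x$.

**Theorem 1.** For every kernel $h$, in any dimension:

1) $\big\lfloor2^{-13}(\nu(h)-1)\big\rfloor\le\mathcal N(h)\le C\ell^2\nu(h)$.

2) If $h$ is even, $\big\lfloor2^{-13}(\nu_0(h)-1)\big\rfloor\le\mathcal N_0(h)\le C\ell^2\nu_0(h)$.

*Proof.* By (1), rule (10) ensures (8) and $F\le\phi(\hat x)+\tau\epsilon/4$. Initially $F\le\phi^*+3GR$. Lemma 2 applies to each stage with $J=1$, $k=n$ and $\sigma=\epsilon\sqrt n/R$. There are at most $C\ell$ stages of at most $Cn\ell$ calls each. This proves the upper bounds.

For the lower bounds we smooth a resisting maximum of linear functions by infimal convolution, as in [4]. An additional term in the construction copes with the asymmetry of $h$.

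Take $a$ with $\nu_a(h)=\nu(h)$ in case 1), and $a=0$ in case 2). After translating the graph of $h$, we may assume $a=0$ and $h(0)=0$. Put $n=\nu_a(h)-1$ and $T=\lfloor2^{-13}n\rfloor$, and assume $T\ge1$. Let

$$\delta=\epsilon/n,\qquad K=\partial_\delta h(0),\qquad\sigma=\epsilon\sqrt n/R.$$

Then $d_n(K)\ge\sigma$.

a) We select vectors in $K$ on which every pattern of signs can be realized. The selection follows [14]; the relevance of such sets to nonsmooth lower bounds was noted in [15].

Choose $w_1,\dots,w_{8T}\in K$ whose Gram determinant is at least half of the supremum. Then each $w_s$ has squared distance at least $\sigma^2/2$ from the span of the others. The biorthogonal vectors in their span therefore satisfy $\|w_s^*\|^2\le2/\sigma^2$. By Markov's inequality, more than half of all sign vectors $\xi$ satisfy

$$\Big\|\sum_s\xi_sw_s^*\Big\|^2\le32T/\sigma^2.$$

The Sauer–Shelah lemma [16] states that a subset of $\{-1,1\}^m$ with more than $\sum_{i<r}\binom mi$ elements takes all $2^r$ values on some $r$ coordinates. Apply it with $m=8T$ and $r=4T$. After renumbering, for every choice of $4T$ signs there is $u\in B$ with

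$$\langle w_s,u\rangle=\xi_sb,\quad s\le4T,\qquad b=R\sigma/\sqrt{32T}\ge16\epsilon.$$

Choose $\eta\in(0,1/2]$ with $\eta\min h\ge-\delta$, and let $\bar w$ be the mean of $w_1,\dots,w_{4T}$. Let $W$ consist of the $4T$ vectors $(1-\eta)w_s$ in case 1), and of the vectors $(1-\eta)(w_s-\bar w)/2$ in case 2). In both cases $W\subset(1-\eta)K$. Let $c$ be the mean of $W$. Then $\|c\|\le G$, and $c=0$ in case 2).

For every $W'\subset W$ with $T$ elements, choosing minus signs exactly on $W'$ gives a point $u\in B$ with

$$\langle w-c,u\rangle=-3\beta\ \ (w\in W'),\qquad\langle w-c,u\rangle=\beta\ \ (w\in W\setminus W'), \tag{11}$$

where $\beta\ge b/8\ge2\epsilon$. Put $\mu(v)=\max_{w\in W}\langle w,v\rangle$. From $W\subset(1-\eta)K$ we get

$$h(v)\ge\mu(v)+\eta h(v)-\delta\ge\mu(v)-2\delta. \tag{12}$$

b) Let an informed method make calls at $x_1,\dots,x_{T-1}$ and return $x_T$. On receiving $x_t$, choose $a_t\in W$ with $\langle a_t,x_t\rangle=\mu(x_t)$. Repetitions are allowed. Put

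$$r_t(y)=\max_{s\le t}\{\langle a_s,y\rangle-4s\delta\},\qquad\psi_t=\frac{\mu+r_t}2,\qquad f_t(x)=\min_y\{h(x-y)+\psi_t(y)\}.$$

Both $r_t(x)-r_t(y)$ and $\psi_t(x)-\psi_t(y)$ are at most $\mu(x-y)$. By (12), the minimized expression is coercive in $y$, so the minimum is attained. Hence $f_t\in\mathcal F(h)$, and

$$\psi_t-2\delta\le f_t\le\psi_t. \tag{13}$$

Answer with $f_t(x_t)$, a subgradient of $f_t$ at $x_t$, and a minimizer $y_t$. If $x_t$ was queried before, repeat the earlier answer.

We check that these answers are valid for $f=f_T$. Put $A=\mu(x_t-y_t)$. Comparing $y_t$ with $y=x_t$ gives

$$A-2\delta\le h(x_t-y_t)\le\psi_t(x_t)-\psi_t(y_t)\le\tfrac12\big(\mu(x_t)-\mu(y_t)+A\big).$$

Consequently,

$$\mu(y_t)\le\mu(x_t)-A+4\delta\le\langle a_t,y_t\rangle+4\delta.$$

So no later term of $r_T$ exceeds the $t$th term at $y_t$, and $\psi_T(y_t)=\psi_t(y_t)$. Thus $f_T\ge f_t$ everywhere, with equality at $x_t$ and with the same minimizer $y_t$. The answers are therefore valid.

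c) By (13) and $\mu\ge\langle c,\cdot\rangle$, we have $\phi(x_T)\ge-2(T+1)\delta>-\epsilon$. Now apply (11) to a set $W'$ containing $a_1,\dots,a_T$. It gives $\phi^*\le(\beta-3\beta)/2\le-2\epsilon$. So $T-1$ calls do not suffice. ∎

**5.** Now let $h$ be unknown. The following method uses the ordinary oracle, and its only parameters are $R$ and $\epsilon$.

0) Obtain $g\in\partial\phi(0)$. Let $j_0\ge0$ be the least integer with $2^{j_0+1}\epsilon\ge R\|g\|$. The descent rule is

$$x=\hat x,\qquad F=\phi(\hat x). \tag{14}$$

1) $i$th round, $i=1,2,\dots$

a) Put $N=2^i$. For each $\tau\in\{2^{-1},\dots,2^{-i}\}$, start from $x=0$, $F=\phi(0)$, and perform the stages with $\Delta=2^j\epsilon$ for $j=j_0,\dots,0$.

b) Retain the best point found so far.

Put

$$M(f)=\min_{k,\tau}\Big\{\frac{k+1}\tau+\frac{R^2}{\epsilon^2}\sup_x d_k\big(\partial_{\tau\epsilon}f(x)\big)^2\Big\}, \tag{15}$$

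where $k=0,1,\dots$ and $\tau=2^{-1},2^{-2},\dots$

**Theorem 2.** Let $f$ be convex and $G$-Lipschitz, and let $\|c\|\le G$.

1) After at most $C\ell^3M(f)$ calls, the best point found satisfies (2).

2) For every kernel $h$ with $f\in\mathcal F(h)$ we have $M(f)\le9\,\nu(h)^{5/3}$. The number of calls is therefore at most

$$C\ell^3\big(\mathcal N(h)+1\big)^{5/3}. \tag{16}$$

*Proof.* Under rule (14), inequality (8) holds with $(H,a)=(\phi,x)$. Each stage makes its cuts under at most $J=4/\tau$ such pairs. The linear term does not change the widths.

For the $k$ and $\tau$ that attain (15), condition (9) holds as soon as $N>400\ell M(f)$. Such an $N$ exceeds $1/\tau$, so this value of $\tau$ is tried. Since $\phi(0)-\phi^*\le R\|g\|$, Lemma 2 shows that this round solves (2).

Round $i$ takes at most $5i2^i(j_0+1)$ calls, and $j_0+1\le C\ell$. Also $M(f)\le2+(GR/\epsilon)^2$, so only rounds with $i\le C\ell$ are needed. Summing over the rounds gives 1).

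For 2), take $k=\nu=\nu(h)$ and a dyadic $\tau$ with $\nu^{-2/3}/4<\tau\le\nu^{-2/3}/2$. Then $(k+1)/\tau\le8\nu^{5/3}$ and $\tau\epsilon\le\nu^{1/3}\cdot\epsilon/\nu$. By (3), (5) and (6),

$$d_\nu\big(\partial_{\tau\epsilon}f(x)\big)\le\nu^{1/3}\,\epsilon\sqrt\nu/R.$$

The second term in (15) is thus at most $\nu^{5/3}$. Finally, Theorem 1 gives $\nu\le2^{13}(\mathcal N(h)+1)$. ∎

**6.** We show that the exponent in (16) is exact. Let $E$ be infinite-dimensional and $T\ge32$ an integer. Put

$$R=1,\qquad G=2,\qquad\epsilon=\frac1{3\sqrt T},\qquad\gamma=\frac{\epsilon}{T\ln(T+1)}.$$

Define a smoothed maximum of two numbers by

$$\Phi(\alpha,\beta)=\max_{0\le q\le1}\{q\alpha+(1-q)\beta-\omega(q)\},\qquad\omega(q)=\gamma\ln\frac{T+1}{Tq+1}.$$

It is convex, differentiable and nondecreasing in each argument. Since $\omega(1)=0$, $\omega(0)=\epsilon/T$ and $\omega'(1)\le-\gamma/2$,

$$\max\{\alpha,\beta-\epsilon/T\}\le\Phi(\alpha,\beta)\le\max\{\alpha,\beta\},\qquad\Phi(\alpha,\beta)=\alpha\ \text{ if }\ \alpha\ge\beta-\gamma/2. \tag{17}$$

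For $\xi\in\mathbb R^T$ put $\chi_{T+1}=-3\epsilon$ and $\chi_t=\Phi(\xi_t,\chi_{t+1})$ for $t=T,\dots,1$. For orthonormal $e_1,\dots,e_T$, put

$$h(x)=\chi_1\big(\langle e_1,x\rangle,\dots,\langle e_T,x\rangle\big)+\epsilon\sqrt{1+\|x\|^2}. \tag{18}$$

The function $\chi_1$ is convex, 1-Lipschitz and bounded below. So $h$ is a differentiable, strictly convex kernel, and informed methods for it need only the ordinary oracle. Also $h\in\mathcal F(h)$, with $y=0$ in (1).

**Theorem 3.** With these parameters:

1) Every kernel (18) satisfies $\mathcal N(h)\le CT^{3/5}\ln^3T$.

2) Take any deterministic or randomized method that makes fewer than $T$ calls to the ordinary oracle and is not given $e_1,\dots,e_T$. There is a kernel (18) such that the method fails to solve (2) for $f=h$, $c=0$ with probability at least $0.9$.

Consequently no method satisfies (16) with a smaller exponent, whatever fixed power of $\ell$ is allowed.

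*Proof.* 1) We estimate the widths of $\partial_\delta\chi_1(\xi)$ at an arbitrary point $\xi$. For $q\in[0,1]^T$ put $P_t=\prod_{s<t}(1-q_s)$ and $p_t=P_tq_t$. Expanding the recursion gives

$$\chi_1(\xi)=\max_q\Big\{\langle p,\xi\rangle-3\epsilon P_{T+1}-\sum_{t\le T}P_t\,\omega(q_t)\Big\}.$$

Here $p$ ranges over the simplex $\{p\ge0,\ \sum p_t\le1\}$, and $P_t=1-\sum_{s<t}p_s$. The terms $P_t\,\omega(p_t/P_t)$, taken as zero when $P_t=0$, are convex and continuous in $p$. The subtracted expression is therefore the conjugate of $\chi_1$. So $\partial_\delta\chi_1(\xi)$ consists of the points $p$ that attain the maximum to within $\delta$.

By telescoping, this condition reads

$$\sum_{t\le T}P_t\mathcal E_t\le\delta,\qquad\mathcal E_t=\chi_t-q_t\xi_t-(1-q_t)\chi_{t+1}+\omega(q_t)\ge0. \tag{19}$$

Let $\bar q_t$ be the maximizer in $\Phi(\xi_t,\chi_{t+1})$. Its optimality gives

$$\mathcal E_t\ge\omega(q_t)-\omega(\bar q_t)-\omega'(\bar q_t)(q_t-\bar q_t)=\gamma(r_t-1-\ln r_t),\qquad r_t=\frac{Tq_t+1}{T\bar q_t+1}.$$

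Put $k=\lceil T^{3/5}\rceil\le T/3$ and $m=k+\lceil3k\ln k\rceil$. Call $t$ *heavy* if $\bar q_t\ge1/k$, and *light* otherwise. Let $\mathcal I$ consist of the first $m$ heavy indices, or all of them if there are fewer. This set depends only on $\xi$. For $p$ satisfying (19), we bound the coordinates outside $\mathcal I$ in three groups.

a) Heavy indices outside $\mathcal I$. They exist only if $|\mathcal I|=m$, and the sum of their coordinates is at most $P=P_{1+\max\mathcal I}$.

If $t\in\mathcal I$ and $q_t<1/(3k)$, then $r_t\le1/2$, so $\mathcal E_t\ge\gamma/6$. If there are at least $k$ such indices, (19) gives $P\le6\delta/(k\gamma)$. Otherwise $P\le(1-1/(3k))^{m-k}\le1/k$.

b) Light indices with $r_t\le3$. For any light index, $q_t\le r_t(\bar q_t+1/T)\le4r_t/(3k)$. So in this group $p_t\le4/k$. As $\sum p_t\le1$, these coordinates have Euclidean norm at most $2/\sqrt k$.

c) Light indices with $r_t>3$. Here $\mathcal E_t\ge\gamma r_t/4$, so $p_t\le6P_t\mathcal E_t/(k\gamma)$. By (19), these coordinates sum to at most $6\delta/(k\gamma)$.

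The $\delta$-subdifferential of a sum of continuous convex functions lies in the sum of their $\delta$-subdifferentials. The last term of (18) is $\epsilon$-Lipschitz. Hence, for every $x$,

$$d_m(\partial_\delta h(x))\le\frac3{\sqrt k}+\frac{12\delta}{k\gamma}+\epsilon.$$

Take $n=\lceil400k\ln(T+1)\rceil\ge m$ and $\delta=\epsilon/n$. Then

$$\frac1\epsilon\,d_n(\partial_{\epsilon/n}h(x))\le9\sqrt{T/k}+\frac{36\,T^{3/2}}{400k^2}+1\le11\,T^{3/10}<\sqrt n.$$

So $\nu(h)\le n$. Since $\ell\le C\ln T$, assertion 1) follows from Theorem 1.

2) We use the chain argument of [2], in a randomized form similar to [17]. Let $h^{(t)}$ be defined by (18) with $\chi_t$ replaced by $\xi_t$. It depends only on $e_1,\dots,e_t$. By (17) and backward induction, $h=h^{(t)}$ on the open set

$$\{x:\ |\langle e_s,x\rangle|<\gamma/4\ \text{ for all }s\ge t\}.$$

We may assume that the method makes calls at $x_1,\dots,x_{T-1}$ and returns $x_T$. Run it with the $t$th call answered by $h^{(t)}$. The random points $x_1,\dots,x_t$ are then determined before $e_t$ is chosen.

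An infinite orthonormal sequence tends weakly to zero. By dominated convergence, we can take for $e_t$ an unused member of a fixed such sequence with

$$\Pr\Big\{\max_{s\le t}|\langle e_t,x_s\rangle|\ge\gamma/4\Big\}\le\frac1{10T}.$$

With probability at least $0.9$, none of these $T$ events occurs. The run then coincides with the run on $h$, and $|\langle e_T,x_T\rangle|<\gamma/4$. By (17),

$$h(x_T)\ge-\gamma/4-(T-1)\epsilon/T+\epsilon\ge0.$$

At the unit vector $-T^{-1/2}\sum_te_t$, all $\xi_t$ equal $-3\epsilon$. There $h\le(\sqrt2-3)\epsilon<-\epsilon$, so $x_T$ does not satisfy (2). ∎

**7.** Two special cases show how these results relate to the known rates.

a) *Powers of a norm.* Let $|\cdot|$ be an equivalent norm on $E$ with dual unit ball $B_*$. Let $h$ be the truncation of $L|x|^p/p$, where $p\ge1$ and $G$ is large enough not to affect $\partial_\epsilon h(0)$. For $\delta\le\epsilon$ we have $\partial_\delta h(0)=\kappa_pL^{1/p}\delta^{1-1/p}B_*$ with $1\le\kappa_p<2$. Thus $\nu_0(h)$ is the least $n$ with

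$$\frac{L\,\big(\kappa_pR\,d_n(B_*)\big)^p}{n^{(3p-2)/2}}<\epsilon.$$

For the Hilbert norm in infinite dimension, $d_n(B_*)=1$. We recover the exponent $1/2$ of [2] for $p=1$, the exponent $2$ of [1] for $p=2$, and the exponents of [3, 5] for the other $p$.

b) *Classical classes with unknown parameters.* Suppose that the subgradients of a Lipschitz convex $f$ satisfy a Hölder condition with exponent $p-1\in[0,1]$ and constant $L$. Taking $k=0$ in (15) gives

$$M(f)\le C\big(1+(LR^p/\epsilon)^{2/(3p-2)}\big).$$

If instead $f$ depends on only $m\ge1$ linear forms, taking $k=m$ gives $M(f)\le4m$. So the method of Section 5 attains the usual optimal bounds on these classes up to logarithmic factors, without the loss of exponent that Theorem 3 shows to be unavoidable in general.

The logarithmic factors are not claimed to be sharp, and the lower bounds of Theorem 1 are proved only for deterministic methods. Unlike the step of [1], the auxiliary problem (7) grows with the number of cuts.

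**Literature**

1. Nesterov Yu.E. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Dokl. Akad. Nauk SSSR, 269 (1983).
2. Nemirovsky A.S., Yudin D.B. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
3. Nemirovskii A.S., Nesterov Yu.E. Optimal methods of smooth convex minimization. USSR Comput. Math. Math. Phys., 25 (1985).
4. Guzmán C., Nemirovski A. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 31 (2015).
5. Nesterov Yu. Inexact high-order proximal-point methods with auxiliary search procedure. SIAM J. Optim., 31 (2021).
6. Laude E., Patrinos P. Anisotropic proximal gradient. arXiv:2210.15531.
7. Léger F., Aubin-Frankowski P.-C. Gradient descent with a general cost. arXiv:2305.04917.
8. Nesterov Yu. Universal gradient methods for convex optimization problems. Math. Program., 152 (2015).
9. Lan G. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program., 149 (2015).
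10. Liu Y., Zhao H., Xu Y., Yue P., Fang C. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.
11. Lin Z., Zhang Z. Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization. arXiv:2601.14680.
12. Gladin E. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448.
13. Tarasov S.P., Khachiyan L.G., Erlikh I.I. The method of inscribed ellipsoids. Soviet Math. Dokl., 37 (1988).
14. Szarek S.J., Talagrand M. An "isomorphic" version of the Sauer–Shelah lemma and the Banach–Mazur distance to the cube. Lecture Notes in Math., 1376 (1989).
15. Srebro N., Sridharan K. On convex optimization, fat shattering and learning. Manuscript, 2012.
16. Sauer N. On the density of families of sets. J. Combin. Theory Ser. A, 13 (1972).
17. Woodworth B., Srebro N. Lower bound for randomized first order convex optimization. arXiv:1709.03594.
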